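# A max-flow min-cut bound for each demand graph

Claude

*Autonomous unpublished manuscript*

## Abstract

We sharpen the approximate max-flow min-cut theorem for fractional multicommodity flow in undirected networks. Call a weighted demand graph $(m,\alpha)$-concentrated if, after any identification of nodes, some $m$ nodes meet an $\alpha$ fraction of the surviving demand. We prove that the flow-cut gap for such demands is at most $\frac2\pi\ln m+O((\ln m)^{4/5}+1/\alpha)$ in every network. With the best choice of $m$ and $\alpha$, this bound is attained to within a constant factor *for every weighted demand graph*, in a suitable network. For $k$ arbitrary commodities it gives $(\frac2\pi+o(1))\ln k$, a leading constant within a factor 2.5 of the best possible. For concentrated demands we also obtain an $O(\alpha^{-1}\sqrt{\log(2m/\alpha)})$-approximation to the sparsest cut.

## 1 Introduction

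### Max-flow min-cut theorems

A multicommodity flow can be feasible only if each cut has as much capacity as demand. The *flow-cut gap* measures how far this condition is from being sufficient. After the work of Leighton and Rao [13] on uniform demands, Klein, Agrawal, Ravi and Rao [11] bounded the gap for arbitrary integral demands and capacities by $O(\log C\log D)$. Here $C$ is the total capacity and $D$ the total demand.

Plotkin and Tardos [19] obtained $O(\log^2k)$ for $k$ commodities. Linial, London and Rabinovich [14] and Aumann and Rabani [1] reduced this to $O(\log k)$ using Bourgain's embedding [2]. Günlük [10] replaced $k$ by the size $k^*$ of a smallest vertex cover of the demand graph; see also Chekuri, Shepherd and Weibel [6]. This is the best bound we know of for unrestricted networks. Constant bounds have recently been announced for planar networks and networks of bounded treewidth [18].

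Expanders show that the order $\log k$ is necessary in the worst case [13]. Two things remain to be improved. The bound $O(\log k^*)$ ignores the values of the demands, and can be too large by an unbounded factor for a given demand matrix. Also, the proofs through Bourgain's embedding or random trees [7] leave a wide margin in the leading constant. We improve both with one theorem.

### A max-flow min-cut theorem for concentrated demands

Given a partition of the nodes, a demand is *crossing* if its ends lie in different parts.

**Definition.** Let $m\ge1$ be an integer and $0<\alpha\le1$. A weighted demand graph is *$(m,\alpha)$-concentrated* if every partition has at most $m$ parts such that the crossing demands with an end in these parts carry at least an $\alpha$ fraction of the crossing weight.

**Theorem 1.1** *In any undirected network with $(m,\alpha)$-concentrated demands, the flow-cut gap is at most*
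$$\frac2\pi\ln m+O\Big((\ln m)^{4/5}+\frac1\alpha\Big).\tag{1}$$
*That is, a feasible fractional flow exists whenever every cut has capacity at least (1) times its demand.*

Here are three examples.

- Every demand graph is $(k^*,1)$-concentrated. Choose the parts that meet a vertex cover.
- If each interval $(x,2x]$ contains the values of at most $b$ demands, the graph is $(b,\frac12)$-concentrated, since the $b$ heaviest crossing demands carry at least half the crossing weight. The gap is then $O(\log 2b)$, however large $k^*$ is.
- If there is a set of $m$ nodes to which every other node sends at least an $\alpha$ fraction of its demand, the graph is $(m,\alpha)$-concentrated. Choose the parts that meet this set.

The first example gives a bound with no hypothesis on the demands.

**Corollary 1.1** *Every undirected multicommodity flow problem has gap at most $\frac2\pi\ln k^*+O(1+(\ln k^*)^{4/5})$.*

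### How tight the theorem is

Let $\Gamma(H)$ be the supremum of the gap over all networks, with the weighted demand graph $H$ held fixed. Let $t(H)$ be the least positive integer $t$ for which $H$ is $(2^t,1/t)$-concentrated.

**Theorem 1.2** *For every weighted demand graph $H$ we have $\Gamma(H)=\Theta(t(H))$, with absolute constants. This quantity can be estimated to within a constant factor in polynomial time.*

Thus no bound that depends only on the demands can improve Theorem 1.1 by more than a constant factor. The constant $2/\pi<0.637$ cannot be lowered very far either.

**Theorem 1.3** *For infinitely many $k$ there is a problem with $k$ commodities and gap at least $0.255\ln k$.*

### A new approximation algorithm

The best known ratio for sparsest cut with $k$ commodities is $O(\sqrt{\log k})$, due to Chang, Naor and Ren [5]. Using their algorithm as a subroutine, we remove the dependence on $k$ for concentrated demands.

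**Theorem 1.4** *For $(m,\alpha)$-concentrated demands, sparsest cut can be approximated in polynomial time to within $O(\alpha^{-1}\sqrt{\log(2m/\alpha)})$. The algorithm need not know $m$ or $\alpha$.*

### Sources of the method

Our choice of a distance scale is a region-growing argument as in [11, 13]. Treating widely separated magnitudes apart goes back to [19]. We select hubs by the greedy rule of Mettu and Plaxton [17] and uncross sets as Svitkina and Tardos do [20].

The embedding indexes balls by cardinality, as in [2, 12], and uses the random hyperplanes of Goemans and Williamson [8]. Test functions that decay at half the rate of volume growth are familiar from Brooks [3]. A factor $2/\pi$ also appears in a bound on Cheeger constants of hyperbolic surfaces [4]. The rerouting step in Section 5.2 follows [6].

## 2 The max-flow min-cut theorem

### 2.1 Preliminaries

The network is a connected graph on a node set $V$, with capacities $c(xy)>0$. The demand graph $H$ has at least one edge, and has weights $w(xy)>0$. For $S\subseteq V$, let $\mathrm{CAP}(S)$ and $\mathrm{DEM}(S)$ be the capacity and demand with exactly one end in $S$.

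Let $u$ be the least number such that the demands can be routed within capacities $uc$. Let $\varphi$ be the maximum of $\mathrm{DEM}(S)/\mathrm{CAP}(S)$ over proper nonempty sets $S$. The gap is $u/\varphi\ge1$, and the sparsest cut problem asks for a set attaining $\varphi$.

For a pseudometric $\delta$ on $V$, write $\mathrm{vol}(\delta)=\sum c(xy)\delta(x,y)$. Integrating over the threshold cuts of each coordinate shows that every map $F:V\to\ell_1$ satisfies
$$\sum w(xy)\|F(x)-F(y)\|_1\le\varphi\sum c(xy)\|F(x)-F(y)\|_1.\tag{2}$$

We use the following theorem, which is proved in Section 3.

**Theorem 2.1** *Let $\delta$ be a pseudometric on a finite set $V$. Let $A\subseteq V$ with $1\le|A|\le M$, where $M\ge2$. There is a random map $F:V\to\ell_1$ such that, for all $x,y$,*
$$\delta(x,y)-2\min\{\delta(x,A),\delta(y,A)\}\le\mathbf E\|F(x)-F(y)\|_1\le\Lambda(M)\,\delta(x,y),\tag{3}$$
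*where $\Lambda(M)=\frac2\pi\ln M+O((\ln M)^{4/5})$.*

Taking $A=V$ gives a form of Bourgain's theorem.

**Corollary 2.1** *Every $n$-point metric embeds in $L_1$ with distortion $(\frac2\pi+o(1))\ln n$.*

### 2.2 The proof of Theorem 1.1

We find one distance scale and a small set of hubs that account for the demand at that scale. We then apply Theorem 2.1 near those hubs.

Scale the capacities so that $u=1$. Then $\mathrm{DEM}(S)\le\mathrm{CAP}(S)$ for all $S$. Take an optimal flow and optimal dual edge lengths, and let $d$ be the shortest-path pseudometric of these lengths. By duality, $\sum w(xy)d(x,y)>0$. By complementary slackness, the flow uses only shortest paths and saturates every edge of positive length. Define
$$U(r)=\sum w(xy)\min\{d(x,y),r\}.$$
For a nonempty $A\subseteq V$ and $s>0$, define the pseudometric
$$\delta_{A,s}(x,y)=\max_{a\in A}\big|\min\{d(x,a),s\}-\min\{d(y,a),s\}\big|\le d(x,y).$$

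**Lemma 2.1** $\mathrm{vol}(\delta_{A,s})\le U(4|A|s)$.

**Proof:** Fix a shortest path and $a\in A$. The nodes of the path at distance less than $s$ from $a$ lie on a subpath of length less than $2s$. The function $\min\{d(\cdot,a),s\}$ has total variation at most $2s$ on this subpath, at most $s$ on each of the two adjoining edges, and zero elsewhere. So a shortest path from $x$ to $y$ has $\delta_{A,s}$-length at most $\min\{d(x,y),4|A|s\}$. Every edge contributing to the volume is saturated, and the lemma follows by summing over the flow paths. □

**Choosing a scale:** Put
$$\lambda=\lceil\ln(m/\alpha)\rceil+100,\qquad\varepsilon=1/\lambda,\qquad M=\lceil\lambda^5m/\alpha\rceil,\qquad K=4M.$$
The function $U$ is linear with positive slope near zero, and is eventually constant. Hence there is a least integer power $s$ of $K$, with exponent of either sign, such that
$$U(Ks)\le(1+\varepsilon)U(s).\tag{4}$$
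Let $r_0=sK^{-\lambda^2}$. The minimality of $s$ and the bound $\ln K\le2\lambda$ give
$$U(r_0)\le(1+\varepsilon)^{-\lambda^2}U(s)\le\varepsilon U(s),\qquad\ln(s/r_0)\le2\lambda^3.\tag{5}$$

**Choosing the hubs:** Let $B(x,q)$ be the closed $d$-ball of radius $q$ about $x$. Put $\theta=3U(s)/M$ and
$$V_x(r)=\int_0^r\mathrm{CAP}(B(x,q))\,dq=\mathrm{vol}(\delta_{\{x\},r}).$$
Let $r(x)$ be the least $r$ with $V_x(r)=\theta$, or infinity if there is none. Scan the nodes with $r(x)\le s$ in nondecreasing order of $r(x)$. Add $x$ to $A$ if $d(x,a)>2r(x)$ for every $a$ already in $A$. The balls $B(a,r(a))$, for $a\in A$, are then disjoint.

We claim that $|A|<M$. Otherwise take $A'\subseteq A$ of size $M$. An edge $xy$ contributes to $V_a(r(a))$ for at most two nodes $a\in A'$, and each contribution is at most $c(xy)\delta_{A',s}(x,y)$. Lemma 2.1 and (4) now give the contradiction
$$3U(s)=M\theta\le2\,\mathrm{vol}(\delta_{A',s})\le2(1+\varepsilon)U(s).$$

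If $A$ is empty, put an arbitrary node in it. Write $\delta=\delta_{A,s}$, $\rho(x)=d(x,A)$ and $N_r=\{x:\rho(x)\le r\}$. By Lemma 2.1 and (4),
$$\mathrm{vol}(\delta)\le(1+\varepsilon)U(s).\tag{6}$$

**Demands far from the hubs:** Let $W(r)$ be the total weight of demands $xy$ with $\min\{\rho(x),\rho(y),d(x,y)\}>r$.

**Lemma 2.2** *For $0<r\le s$ we have $\alpha W(r)\le\mathrm{DEM}(N_r)+2m\theta/r$.*

**Proof:** If $r(x)\le r/2$, the greedy rule gives $\rho(x)\le r$. So every $x\notin N_r$ has $V_x(r/2)<\theta$. Such an $x$ lies in a ball $S$ of diameter at most $r$ with $\mathrm{DEM}(S)\le\mathrm{CAP}(S)\le2\theta/r$.

Among all covers of $V\setminus N_r$ by sets of diameter at most $r$ and demand at most $2\theta/r$, choose one of least total cardinality. Its members are disjoint. Indeed,
$$\mathrm{DEM}(S\setminus T)+\mathrm{DEM}(T\setminus S)\le\mathrm{DEM}(S)+\mathrm{DEM}(T),$$
so if $S$ and $T$ met, we could remove their intersection from one of them.

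Partition $V$ into $N_r$ and the sets $S\setminus N_r$, for $S$ in the cover. All demands counted by $W(r)$ are crossing. The crossing demands meeting $N_r$ have weight $\mathrm{DEM}(N_r)$. Any other crossing demand meeting $S\setminus N_r$ is counted in $\mathrm{DEM}(S)$. Thus any $m$ parts meet crossing weight at most $\mathrm{DEM}(N_r)+2m\theta/r$, and concentration gives the lemma. □

The function $\min\{\rho,s\}$ is 1-Lipschitz for $\delta$, so $\int_0^s\mathrm{DEM}(N_r)\,dr\le\varphi\,\mathrm{vol}(\delta)$. Use $\int_0^{r_0}W\le U(r_0)$, and apply Lemma 2.2 on $[r_0,s]$. With (5) and the value of $\theta$, this gives
$$\int_0^sW(r)\,dr\le\varepsilon U(s)+\frac\varphi\alpha\mathrm{vol}(\delta)+\frac{4m\theta\lambda^3}\alpha\le2\varepsilon U(s)+\frac\varphi\alpha\mathrm{vol}(\delta).\tag{7}$$

**Combining the estimates:** Apply Theorem 2.1 to $\delta$ and $A$. Consider a demand $xy$ with $\rho(x)\le\rho(y)$. Using the hub nearest to $x$ in the definition of $\delta$, we get $\delta(x,y)\ge\min\{d(x,y),s\}-2\rho(x)$. Also $\delta(x,A)\le\rho(x)$. Hence (3) implies
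$$\min\{d(x,y),s\}\le\mathbf E\|F(x)-F(y)\|_1+4\min\{\rho(x),d(x,y),s\}.$$
Multiply by $w(xy)$ and sum. The last terms add up to $4\int_0^sW$. By (2), (3) and (7),
$$(1-8\varepsilon)U(s)\le\varphi\,\big(\Lambda(M)+4/\alpha\big)\,\mathrm{vol}(\delta).$$
With (6), we conclude that
$$\frac u\varphi\le\frac{1+\varepsilon}{1-8\varepsilon}\Big(\Lambda(M)+\frac4\alpha\Big).$$
Since $\ln M=\ln m+\ln(1/\alpha)+O(\ln\lambda)$ and $\varepsilon\Lambda(M)=O(1)$, this is the bound (1). □

### 2.3 Finding the cut

The proof gives a randomized polynomial-time algorithm for finding a cut whose ratio $\mathrm{DEM}/\mathrm{CAP}$ is within the factor (1) of $u$. As is customary for hyperplane rounding, we treat random real numbers as exact.

It suffices to try all integers $m,1/\alpha\le|V|$. The scale and the hubs are computed directly from the dual solution. The map $F$ can be sampled in polynomial time, after a random preparation that succeeds with high probability. We examine the sets $N_r$ and the threshold cuts of the sampled maps.

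Section 3 also provides random variables $0\le Z_{xy}\le\|F(x)-F(y)\|_1$ whose means obey the lower bound in (3), and for which $\mathbf EZ_{xy}^2\le2(\mathbf EZ_{xy})^2$. Put $X=\sum w(xy)Z_{xy}$ and $Y=\sum c(xy)\|F(x)-F(y)\|_1$. If $\mathbf EX=0$, the sets $N_r$ suffice.

Otherwise, the variable $X-(1-\varepsilon)Y\,\mathbf EX/\mathbf EY$ has mean $\varepsilon\mathbf EX$ and is at most $X$. Since $\mathbf EX^2\le2(\mathbf EX)^2$, Cauchy–Schwarz shows that it is positive with probability at least $\varepsilon^2/2$. Such a sample has a threshold cut of ratio at least $(1-\varepsilon)\mathbf EX/\mathbf EY$. The proof above then holds with $\varphi$ replaced by the best ratio found, at the cost of a further factor $1/(1-\varepsilon)$.

## 3 An embedding with leading constant $2/\pi$

We now prove Theorem 2.1. Let $g=\max\{2,\lceil(\log_2M)^{3/5}\rceil\}$, and let $L=gJ$ be the least multiple of $g$ with $2^L\ge M$. List all points of $A$, with repetitions, to obtain $2^L$ entries.

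Represent $x\in V$ by its vector of distances to these entries. This representation is 1-Lipschitz into $\ell_\infty$. For a vector $z$ and $0\le i\le L$, let $R_i(z)$ be its $2^i$-th smallest coordinate. Thus $R_0(x)=\delta(x,A)$.

We group the levels $i$ into $J$ blocks of length $g$. The map $F$ has the coordinate $R_0$, one coordinate $f_j$ for each block, and one correcting coordinate $f_*$.

### 3.1 The coordinate of a block

Fix $0\le j<J$. Write $p=R_{jg}(z)$, $q=R_{(j+1)g}(z)$ and $\gamma=q-p$. Choose $\beta$ uniformly from $[\beta_0,\beta_0+g^{2/3}]$, where $\beta_0=\frac g2\ln2+\ln g$. Independently choose a standard Gaussian vector $\xi$. When $\gamma>0$, define
$$\tau_a=\frac{(z_a-p)_+}\gamma,\qquad\psi_a=\big(e^{-\beta\tau_a}-e^{-\beta}\big)_+,\qquad v=\frac\psi{\|\psi\|_2},\qquad f_j(z)=2\gamma\,\mathrm{sign}\langle\xi,v\rangle.$$
When $\gamma=0$, put $f_j(z)=0$.

**Lemma 3.1** $\mathbf E|f_j(z)-f_j(\tilde z)|\le\big(\frac2\pi g\ln2+O(g^{2/3})\big)\|z-\tilde z\|_\infty$.

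**Proof:** Move along the segment from $z$ to $\tilde z$ at unit $\ell_\infty$ speed. Primes denote derivatives along the segment. Apart from finitely many points, the segment splits into intervals on which the weak order of the coordinates is constant. On each interval, either $\gamma$ vanishes identically or $\gamma>0$. In the latter case $|p'|,|q'|\le1$ and $|\gamma'|\le2$.

A Gaussian hyperplane separates two unit vectors with probability equal to their angle divided by $\pi$. So, for fixed $\beta$, $f_j$ traces a continuous curve in $L_1(\xi)$. Its speed on an interval with $\gamma>0$ is at most
$$4+\tfrac4\pi\,\gamma\|v'\|_2.\tag{8}$$
It remains to bound the mean of (8) over $\beta$ at each point.

Let $I=\{a:z_a<q\}$. Put $\chi_a=e^{-\beta\tau_a}$ for $a\in I$, and $\chi_a=0$ otherwise. Then $\psi'=\chi'$. We have $|I|<2^{(j+1)g}$, and at least $2^{jg}$ entries of $\chi$ equal 1. Therefore
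$$\|\psi-\chi\|_2\le e^{-\beta}2^{g/2}\|\chi\|_2\le\|\chi\|_2/g.\tag{9}$$

Let $\bar\tau$ and $\sigma$ be the mean and standard deviation of $\tau_a$ under the probabilities $\chi_a^2/\|\chi\|_2^2$. Put $\mu=(\beta/\gamma)(p'+\bar\tau\gamma')$. Since $0\le\bar\tau\le1$, the second factor is a convex combination of $p'$ and $q'$, so $|\mu|\le\beta/\gamma$.

With $y_a=\max\{z_a,p\}$ we have $\gamma\tau_a'=y_a'-p'-\tau_a\gamma'$. Hence
$$\chi_a'-\mu\chi_a=-\frac\beta\gamma\big(y_a'-(\tau_a-\bar\tau)\gamma'\big)\chi_a.$$
As $|y_a'|\le1$, it follows that $\|\chi'-\mu\chi\|_2\le(\beta/\gamma)(1+2\sigma)\|\chi\|_2$.

The vector $\|\psi\|_2\,v'$ is the projection of $\psi'$ orthogonal to $\psi$, so its norm is at most $\|\psi'-\mu\psi\|_2$. Using (9), we obtain
$$\gamma\|v'\|_2\le\beta\,\frac{1+2\sigma+1/g}{1-1/g}.$$

Finally, $\partial\bar\tau/\partial\beta=-2\sigma^2$ and $0\le\bar\tau\le1$. Thus $\int\sigma^2d\beta\le\frac12$, and $\mathbf E_\beta\,\sigma\le g^{-1/3}$. It follows that $\mathbf E_\beta\,\gamma\|v'\|_2\le\frac g2\ln2+O(g^{2/3})$. Substitute in (8) and integrate along the segment. □

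For a pair $x,y\in V$, write $Q_i=R_i(x)+R_i(y)$. This sequence is nondecreasing, and $Q_L\ge\delta(x,y)$ by the triangle inequality.

**Lemma 3.2** *If $Q_{(j+1)g}\le\delta(x,y)$, then $|f_j(x)-f_j(y)|$ has mean at least $Q_{(j+1)g}-Q_{jg}$. Its second moment is at most twice its squared mean.*

**Proof:** The vector $v(x)$ is supported on entries at distance less than $R_{(j+1)g}(x)$ from $x$, and likewise for $y$. These supports are disjoint, so the two signs are independent and uniform. The mean is therefore $2\max\{\gamma(x),\gamma(y)\}\ge\gamma(x)+\gamma(y)$, and the second moment is $4\gamma(x)^2+4\gamma(y)^2$. The same formulas hold if either value of $\gamma$ is zero. □

### 3.2 The correcting coordinate

Lemma 3.2 does not cover the block in which $Q_i$ passes $\delta(x,y)$. Each pair has only one such block, so a Euclidean embedding can cover it cheaply. For $0\le i<L$, put
$$\zeta_i=\min\{Q_{i+1},\delta(x,y)\}-\min\{Q_i,\delta(x,y)\}.$$

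**Lemma 3.3** *There is a map $h$ from $V$ to Euclidean space such that, for every pair $x,y$,*
$$\tfrac1{20}\Big(\sum_i\zeta_i^2\Big)^{1/2}\le\|h(x)-h(y)\|_2\le\sqrt L\,\delta(x,y).$$

**Proof:** This is a version of Bourgain's argument [2]. For level $i$, form a set $T$ by taking each entry of the list independently with probability $2^{-i-1}$. Let $h_T=\delta(\cdot,T)$, with $h_\emptyset=0$. We claim that $|h_T(x)-h_T(y)|\ge\zeta_i/4$ with probability at least $1/16$.

Assume $\zeta_i>0$. By symmetry, assume that $r:=R_i(x)+\zeta_i/2\le R_{i+1}(x)$. Let $P$ be the set of entries at distance less than $r$ from $x$. Then $|P|<2^{i+1}$. Since $Q_i+\zeta_i\le\delta(x,y)$, every entry of $P$ is farther than $R_i(y)$ from $y$.

With probability at least $1-e^{-1/2}>1/4$, the set $T$ contains an entry within $R_i(y)$ of $y$. Condition on any such $T\setminus P$; this fixes $h_T(y)$. With probability at least $1/4$ we have $T\cap P=\emptyset$, and then $h_T(x)\ge r$. With probability at least $1/4$ we have $h_T(x)\le R_i(x)$. One of these two events forces a difference of at least $\zeta_i/4$, which proves the claim.

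Draw $N=O(\log(|V|L))$ sets for each level. By the Chernoff bound, with high probability at least $N/25$ of them succeed for every pair and level. Let $h$ consist of all the functions $h_T/\sqrt N$. □

Fix such an $h$, and set $f_*=20\sqrt{\pi g/2}\,\langle\xi_*,h\rangle$ for a standard Gaussian vector $\xi_*$. Then
$$\mathbf E|f_*(x)-f_*(y)|=20\sqrt g\,\|h(x)-h(y)\|_2.$$
This is at most $20\sqrt{gL}\,\delta(x,y)$. By Cauchy–Schwarz, it is at least the sum of any $g$ of the $\zeta_i$. The second moment is $\pi/2$ times the squared mean.

### 3.3 The proof of Theorem 2.1

Let $F=(R_0,f_0,\dots,f_{J-1},f_*)$. Its Lipschitz constant in expectation is at most
$$1+\tfrac2\pi L\ln2+O(Lg^{-1/3})+20\sqrt{gL}=\tfrac2\pi\ln M+O((\ln M)^{4/5}).$$

For the lower bound, the first coordinate contributes $Q_0-2\min\{R_0(x),R_0(y)\}$. This suffices if $Q_0\ge\delta(x,y)$. Otherwise choose $j$ with $Q_{jg}<\delta(x,y)\le Q_{(j+1)g}$. By Lemma 3.2, the coordinates $f_0,\dots,f_{j-1}$ contribute at least $Q_{jg}-Q_0$. The coordinate $f_*$ contributes at least
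$$\zeta_{jg}+\dots+\zeta_{(j+1)g-1}=\delta(x,y)-Q_{jg}.$$
Adding the three contributions proves (3). □

The variable $Z_{xy}$ of Section 2.3 is the sum of the absolute differences in the coordinates just counted. Its second-moment bound follows from Minkowski's inequality.

## 4 Lower bounds

### 4.1 A hard network for each demand graph

Theorem 1.1 gives $\Gamma(H)=O(t(H))$. The next lemma, applied with $t=t(H)-1$, gives the converse and so proves the first assertion of Theorem 1.2.

**Lemma 4.1** *If $H$ is not $(2^t,1/t)$-concentrated, then $\Gamma(H)=\Omega(t)$.*

**Proof:** The gap is always at least 1, so assume that $t$ is large. Take a partition that violates concentration, and scale its crossing weight to 1. The demands $\mathrm{DEM}(P)$ of the parts sum to 2. Call the $2^t$ parts of largest demand *heavy* and the others *light*. Each light part has demand at most $2^{1-t}$. The crossing demands that meet heavy parts have total weight less than $1/t$.

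Let $X$ be a cubic graph on $N=2^{\lfloor t/2\rfloor-2}$ nodes, with edge expansion bounded below by an absolute constant. Its diameter is $O(t)$. Assign the parts to independent uniform nodes of $X$.

The *load* of a node is the total demand of the light parts assigned to it. It has mean at most $2/N$ and variance at most $2^{2-t}/N$. By Chebyshev's inequality, some load exceeds $3/N$ with probability at most $2^{2-t}N^2\le1/4$.

The ends of a crossing demand land within distance $\frac12\log_2N$ of each other with probability at most $3/\sqrt N$. By Markov's inequality, we can therefore fix an assignment in which all loads are at most $3/N$ and at least half the crossing weight has length more than $\frac12\log_2N$.

Give each edge of $X$ capacity $1/N$. For each crossing demand that meets a heavy part, add its weight to the capacities along a shortest path between its assigned nodes. The total capacity of $X$ is now $\frac32+O(t)/t=O(1)$. Attach each node of $H$ as a leaf to the node assigned to its part, by an edge whose capacity is the total weight of $H$. Any routing puts total flow $\Omega(t)$ on the edges of $X$, so $u=\Omega(t)$.

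A cut containing a leaf edge has ratio at most 1. Every other cut comes from a set $S$ of at most $N/2$ nodes of $X$. It separates weight at most $3|S|/N$ between light parts, while its original capacity is $\Omega(|S|/N)$. The added capacity covers all other demands that it separates. Hence $\varphi=O(1)$. □

### 4.2 The proof of Theorem 1.3

We use two published results. Lubotzky, Phillips and Sarnak [15] construct 18-regular graphs on arbitrarily large numbers $n$ of nodes, with girth $\ell\ge\frac43\log_{17}n-1$ and second largest adjacency eigenvalue at most $2\sqrt{17}$. Marcus, Spielman and Srivastava [16] show that every 18-regular graph has a two-sheeted cover whose new eigenvalues are all at most $2\sqrt{17}$.

Iterate to obtain a $B$-sheeted cover, with $B=\Theta(\log n)$ and second eigenvalue at most $2\sqrt{17}$. Give its $9nB$ edges unit capacity. Put a unit demand between every two nodes in the same fiber, so that $k=n\binom B2=n^{1+o(1)}$.

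A shortest path between two such nodes projects to a closed walk without backtracking, and so has length at least $\ell$. Thus $u\ge(B-1)\ell/18$.

If $S$ has $s_i$ nodes in fiber $i$, then convexity and the eigenvalue bound give
$$\mathrm{DEM}(S)=\sum_is_i(B-s_i)\le B|S|\Big(1-\frac{|S|}{nB}\Big)\le\frac{B\,\mathrm{CAP}(S)}{18-2\sqrt{17}}.$$
The gap is therefore at least
$$\Big(1-\frac1B\Big)\Big(1-\frac{\sqrt{17}}9\Big)\ell\ge\Big(\frac{4(1-\sqrt{17}/9)}{3\ln17}-o(1)\Big)\ln k.$$
The constant is $0.25501\ldots$, which exceeds $0.255$. □

## 5 Algorithms for concentrated demands

The hubs of Section 2 depend on the network. Here we compute hubs from the demands alone.

For $\tau>0$, call two nodes equivalent if no cut of demand at most $\tau$ separates them. Let $H_\tau$ be obtained by contracting the equivalence classes and deleting loops. It inherits concentration from $H$, and it retains every cut of demand at most $\tau$. Write $\deg(Y)$ for the sum of the weighted degrees in $H_\tau$ of the nodes of $Y$.

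We let $\tau$ range over the powers of two between the smallest demand and twice the total demand. There are polynomially many such values.

**Lemma 5.1** *A polynomial-time procedure, given $H,m,\alpha,\tau$, either fails or returns disjoint node sets $A\ne\emptyset$ and $Y$ of $H_\tau$ with $|A|=O(\frac m\alpha\log\frac{2m}\alpha)$, $\deg(Y)\le\tau/4$, and*
$$\deg(S\setminus Y)\le\tfrac4\alpha\,\mathrm{DEM}(S)\quad\text{for every }S\text{ disjoint from }A.\tag{10}$$
*It does not fail if $H$ is $(m,\alpha)$-concentrated.*

**Proof:** Assume concentration, and put $b=4/\alpha$ and $p=\lceil6m/\alpha\rceil$. We first show that fewer than $p$ nodes have degree greater than $2p\tau$.

Suppose that $x_1,\dots,x_p$ all do. In a Gomory–Hu tree [9] of $H_\tau$, each edge defines a minimum cut between its ends, and this cut has demand at most $\tau$. At most $p-1$ branches at $x_i$ contain another $x_j$. So the remaining branches receive weight more than $p\tau\ge b\tau$ from $x_i$. Adding those branches one at a time, we find a union $L_i$ of them with $b\tau\le\mathrm{DEM}(L_i)\le(b+1)\tau$.

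Delete $p-1$ tree edges, on paths between the $x_i$, to obtain components $C_i\ni x_i$. Then $L_i\subseteq C_i$, and the demands between different components weigh at most $(p-1)\tau$. The partition into the sets $L_i$ and $C_i\setminus L_i$ has crossing weight at least $pb\tau/2=2p\tau/\alpha$. Any $m$ parts meet crossing weight at most $(p-1)\tau+m(b+1)\tau<2p\tau$. This contradicts concentration.

The procedure starts with $A$ consisting of the nodes of degree greater than $2p\tau$ and one arbitrary node. Let $Y$ be the inclusion-minimal maximizer of
$$\Psi(Y)=\deg(Y)-b\,\mathrm{DEM}(Y)$$
among sets disjoint from $A$. It is found by one minimum cut computation. While $\deg(Y)>\tau/4$, move the $m$ nodes of $Y$ of largest degree into $A$ (all of $Y$ if it has fewer), and recompute $Y$.

For $S$ disjoint from $A$, the inequality $\Psi(S\cup Y)\le\Psi(Y)$ and the subadditivity of $\mathrm{DEM}$ give (10). If $Y'$ is the next maximizer, supermodularity gives
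$$\Psi(Y\cap Y')\ge\Psi(Y')+\Psi(Y)-\Psi(Y\cup Y')\ge\Psi(Y'),$$
so $Y'\subseteq Y$.

Since $\Psi(Y)\ge0$, we have $\mathrm{DEM}(Y)\le\alpha\deg(Y)/4$. The partition into the single nodes of $Y$ and the complement of $Y$ has crossing weight at least $\deg(Y)/2$. By concentration, the nodes moved have total degree at least $\alpha\deg(Y)/4$.

Thus $\deg(Y)$ starts at no more than $8mp\tau/\alpha$ and shrinks by a factor $1-\alpha/4$ in each round. There are at most $\lceil\frac4\alpha\ln\frac{32mp}\alpha\rceil$ rounds, which gives the bound on $|A|$. The procedure reports failure if this count, or the count of high-degree nodes, is exceeded. □

### 5.1 Estimating the worst gap

Suppose that the procedure succeeds for every $\tau$. Take a partition of crossing weight $W>0$, and choose $\tau$ with $W\le\tau<2W$. Each part is then a union of nodes of $H_\tau$.

Let $S$ be the union of the parts that miss $A$, and let $X\ge\mathrm{DEM}(S)$ be the crossing weight meeting the other parts. By (10),
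$$W-X\le\tfrac12\deg(S)\le\frac{2X}\alpha+\frac W4,$$
so $X\ge\alpha W/4$. Hence $H$ is $(O(\frac m\alpha\log\frac{2m}\alpha),\frac\alpha4)$-concentrated.

Let $\hat t$ be the least positive integer $t$ for which the procedure succeeds for all $\tau$ with $(m,\alpha)=(2^t,1/t)$. We have shown that $\hat t\le t(H)=O(\hat t)$. This completes the proof of Theorem 1.2. □

### 5.2 Approximating the sparsest cut

We use the theorem of Chang, Naor and Ren [5] in the following form; see also [21, Section 14]. If the demands have at most $q$ distinct endpoints, then sparsest cut can be approximated in polynomial time to within $O(\sqrt{\log q})$.

The algorithm tries all $\tau$ and all integers $m,1/\alpha\le|V|$, and returns the best cut found. Let $S^*$ be an optimal cut. Consider the run with the correct $m,\alpha$ and with $\tau/2<\mathrm{DEM}(S^*)\le\tau$.

Contract the classes of $H_\tau$ in the network as well; $S^*$ survives. Apply Lemma 5.1 and delete the demands meeting $Y$. The remaining demand graph $H'$ satisfies $\mathrm{DEM}'(S^*)\ge\mathrm{DEM}(S^*)/2$.

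Let every node outside $A$ send its degree in $H'$ to the set $A$, by a single-commodity flow of least congestion $\nu$. If $\nu>0$, the max-flow min-cut theorem supplies a nonempty set $S_1$, disjoint from $A$, with $\nu\,\mathrm{CAP}(S_1)\le\deg(S_1\setminus Y)$. By (10), $S_1$ has ratio at least $\alpha\nu/4$.

A path decomposition of this flow gives each endpoint of a demand of $H'$ a probability distribution on $A$; nodes of $A$ stay where they are. Move the two ends of each demand according to these distributions. The resulting demand graph $H''$ on $A$ satisfies
$$|\mathrm{DEM}''(S)-\mathrm{DEM}'(S)|\le\nu\,\mathrm{CAP}(S)\quad\text{for all }S.$$
Run the algorithm of [5] on $H''$ to get a cut $S_2$. Its guarantee is some $\kappa\ge1$ with $\kappa=O(\sqrt{\log(2m/\alpha)})$.

If $\nu>\varphi/(8\kappa)$, then $S_1$ has ratio at least $\alpha\varphi/(32\kappa)$. Otherwise $S^*$ has ratio at least $3\varphi/8$ for $H''$. In that case $S_2$ has ratio at least $3\varphi/(8\kappa)-\nu\ge\varphi/(4\kappa)$ for $H$. This proves Theorem 1.4. □

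## 6 Final remarks

We have not determined the best leading constant for $k$ commodities. It lies between $0.255$ and $2/\pi$.

The lower bound in Theorem 1.2 chooses the network to suit the demands, and a particular network may have a much smaller gap. All our flows are fractional. For the corresponding questions about integral flows, see [6].

## References

[1] Y. Aumann and Y. Rabani, "An $O(\log k)$ approximate min-cut max-flow theorem and approximation algorithm", *SIAM J. Comput. 27* (1998).

[2] J. Bourgain, "On Lipschitz embedding of finite metric spaces in Hilbert space", *Israel J. Math. 52* (1985).

[3] R. Brooks, "A relation between growth and the spectrum of the Laplacian", *Math. Z. 178* (1981).

[4] T. Budzinski, N. Curien and B. Petri, "On Cheeger constants of hyperbolic surfaces", arXiv:2207.00469.

[5] A. Chang, A. Naor and K. Ren, "Optimal rounding for Sparsest Cut", *Proc. 57th STOC* (2025). Full version: "Random zero sets with local growth guarantees", arXiv:2410.21931.

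[6] C. Chekuri, F. B. Shepherd and C. Weibel, "Flow-cut gaps for integer and fractional multiflows", *J. Combin. Theory Ser. B 103* (2013).

[7] J. Fakcharoenphol, S. Rao and K. Talwar, "A tight bound on approximating arbitrary metrics by tree metrics", *J. Comput. System Sci. 69* (2004).

[8] M. X. Goemans and D. P. Williamson, "Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming", *J. ACM 42* (1995).

[9] R. E. Gomory and T. C. Hu, "Multi-terminal network flows", *J. SIAM 9* (1961).

[10] O. Günlük, "A new min-cut max-flow ratio for multicommodity flows", *SIAM J. Discrete Math. 21* (2007).

[11] P. Klein, A. Agrawal, R. Ravi and S. Rao, "Approximation through multicommodity flow", *Proc. 31st FOCS* (1990).

[12] R. Krauthgamer, J. R. Lee, M. Mendel and A. Naor, "Measured descent: a new embedding method for finite metrics", *Geom. Funct. Anal. 15* (2005).

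[13] T. Leighton and S. Rao, "Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms", *J. ACM 46* (1999). Preliminary version in *Proc. 29th FOCS* (1988).

[14] N. Linial, E. London and Y. Rabinovich, "The geometry of graphs and some of its algorithmic applications", *Combinatorica 15* (1995).

[15] A. Lubotzky, R. Phillips and P. Sarnak, "Ramanujan graphs", *Combinatorica 8* (1988).

[16] A. W. Marcus, D. A. Spielman and N. Srivastava, "Interlacing families I: bipartite Ramanujan graphs of all degrees", *Ann. of Math. 182* (2015).

[17] R. R. Mettu and C. G. Plaxton, "The online median problem", *SIAM J. Comput. 32* (2003).

[18] OpenAI, "Planar graph metrics embed into $L_1$ with constant distortion" and "$L_1$ embeddings of graphs of bounded treewidth", preprints, github.com/openai/math (2026).

[19] S. Plotkin and É. Tardos, "Improved bounds on the max-flow min-cut ratio for multicommodity flows", *Combinatorica 15* (1995).

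[20] Z. Svitkina and É. Tardos, "Min-max multiway cut", *Proc. APPROX* (2004).

[21] "One tree for all cuts: tight bounds and polynomial-time constructions", arXiv:2612.47002.
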